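# On the Complexity of Dynamic Logic for Two-Party Choreographies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Operational propositional dynamic logic (OPDL) takes its programs from an operational semantics. Acclavio, Montesi and Peressotti introduced it to reason about concurrency, applied it to choreographies executed out of order, and left its decision problem open.

We determine the complexity of validity for every fixed finite system of tail-recursive choreographic procedures over two processes in which no body repeats a guard. Modalities contain regular expressions over instructions, propositional tests and procedure names. The answer depends on the loops that one process can execute without the other. If these loops satisfy a flatness condition, and $k$ is the greatest number of them that can be traversed in succession, then validity is $(k+1)$-EXPTIME-complete. A sequence of $k$ while loops attains this level. If flatness fails, validity is $\Pi^1_1$-complete. With three processes, a single while loop without communication already gives $\Pi^1_1$-completeness. In the last two cases, no recursively enumerable axiomatisation is sound and complete.

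## 1 Introduction

The cost of reasoning in propositional dynamic logic (PDL) depends on the programs admitted in its modalities. For regular programs, validity is EXPTIME-complete [8, 16]. It becomes 2-EXPTIME-complete with an interleaving operator [13] or with visibly pushdown programs [12]. It is $\Pi^1_1$-complete once one adds a suitable context-free program [10], or visibly pushdown programs with two stacks and two phases [9].

***OPDL and the decision problem.*** Acclavio, Montesi and Peressotti [1] let programs range over the states of an operational semantics. One of their case studies is the tail-recursive choreographic language of [15], in which instructions of different processes can overtake each other. They state a completeness theorem for every finitely branching semantics, and propose the decision problem for instances of OPDL as future work. Choreographies have also been studied with a different logic, whose model checking problem is decidable in the absence of recursion [6].

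Executed in order, a tail-recursive choreography is a regular program. Out of order, one process can leave an unbounded amount of work pending for another. Consider the following systems, where $X_{k+1}$ stands for the terminated choreography $\mathbf 0$.

$$
\begin{array}{lll}
\mathcal L_k: & X_j \stackrel{\rm def}{=} \mathsf{if}\ \mathsf p.g\ \mathsf{then}\ (\mathsf q.x{:=}e;X_j)\ \mathsf{else}\ X_{j+1} & (1\le j\le k)\\[3pt]
\mathcal Q: & X \stackrel{\rm def}{=} \mathsf{if}\ \mathsf p.g\ \mathsf{then}\ \big(\mathsf{if}\ \mathsf p.h\ \mathsf{then}\ (\mathsf q.x{:=}0;X)\ \mathsf{else}\ (\mathsf q.x{:=}1;X)\big)\ \mathsf{else}\ \mathbf 0\\[3pt]
\mathcal W: & X \stackrel{\rm def}{=} \mathsf{if}\ \mathsf p.g\ \mathsf{then}\ (\mathsf q_1.x{:=}e;\ \mathsf q_2.x{:=}e;X)\ \mathsf{else}\ \mathbf 0
\end{array}
$$

We show that validity is $(k+1)$-EXPTIME-complete for $\mathcal L_k$, and $\Pi^1_1$-complete for $\mathcal Q$ and for $\mathcal W$. The system is fixed in each case, and only the formula is part of the input. Thus each further while loop in $\mathcal L_k$ costs exactly one exponential.

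***Main contributions and structure of the paper.*** The results on $\mathcal L_k$ and $\mathcal Q$ are instances of a classification of all two-process systems in which no body repeats a guard (Theorem 7). It concerns formulas whose programs are built from instructions, propositional tests and procedure names. To our knowledge, these are the first exact complexity bounds for validity in the choreographic instance of OPDL. The decidable cases are not covered by [12], since the terminating traces of $\mathcal L_2$ are not context-free. The undecidable cases show that the completeness theorem of [1] cannot hold for choreographies under the semantics of Definition 1, and that no effective change of the axioms repairs it (Corollary 13).

Section 2 recalls choreographies and their logic. Section 3 describes how one process runs ahead of the other and states the classification. Section 4 proves the lower bounds, and Section 5 the matching upper bounds. Section 6 lists open questions. We credit borrowed techniques where they are used.

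## 2 Preliminary notions on choreographies and OPDL

We follow [1, Section 5.2]. The **instructions**, also called **actions**, are:

- assignments $\mathsf r.x{:=}e$;
- communications $\mathsf r.e\to\mathsf r'.x$ and selections $\mathsf r\to\mathsf r'[\ell]$;
- **call labels** $X{:}\mathsf r$.

An instruction **involves** the processes it mentions. **Choreographies** are generated by

$$C ::= \mathbf 0 \mid I;C \mid \mathsf{if}\ \mathsf r.g\ \mathsf{then}\ C_1\ \mathsf{else}\ C_2 \mid X .$$

The **guard** $\mathsf r.g$ is a propositional atom. The **labels** are the actions and the tests $\mathsf r.g?$ and $\neg\mathsf r.g?$, which involve $\mathsf r$. As in [15], tests arise only from conditionals.

A **system** $\mathcal D$ is a finite set of definitions $X\stackrel{\rm def}{=}C_X$, one for each name used, whose **bodies** $C_X$ contain no call labels. We write $\mathsf{pn}(X)$ for the set of processes occurring in $C_X$ or in a body reachable from it by calls, and assume that it is nonempty. The transitions are given by the following rules.

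- $I;C\xrightarrow{I}C$.
- $\mathsf{if}\ \mathsf r.g\ \mathsf{then}\ C_1\ \mathsf{else}\ C_2$ moves to $C_1$ with label $\mathsf r.g?$, and to $C_2$ with label $\neg\mathsf r.g?$.
- $X\xrightarrow{X:\mathsf r}X{:}\mathsf r_1;\dots;X{:}\mathsf r_n;C_X$, where $\mathsf r\in\mathsf{pn}(X)$ and $\mathsf r_1,\dots,\mathsf r_n$ list the other processes of $\mathsf{pn}(X)$ in a fixed order.
- (Delay) If $C\xrightarrow{\mu}C'$ and no process is involved in both $I$ and $\mu$, then $I;C\xrightarrow{\mu}I;C'$.
- (Delay) If $C_i\xrightarrow{\mu}C_i'$ for both $i=1,2$ and $\mu$ does not involve $\mathsf r$, then $\mathsf{if}\ \mathsf r.g\ \mathsf{then}\ C_1\ \mathsf{else}\ C_2\xrightarrow{\mu}\mathsf{if}\ \mathsf r.g\ \mathsf{then}\ C'_1\ \mathsf{else}\ C'_2$.

A choreography has at most one successor for each label. A trace $w$ of $C$ is **terminating** if $C\xrightarrow{w}\mathbf 0$, and **in order** if its run uses no Delay rule.

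**Definition 1.** The formulas of $\mathsf{OPDL}(\mathcal D)$ are those of PDL, with programs given by regular expressions over actions, propositional tests and the names of $\mathcal D$. We write $\oplus$ for choice. A **model** assigns a set of worlds to each atom and a binary relation $\mathfrak m(I)$ to each action. Tests, regular operations and modalities have their usual meaning, and

$$\mathfrak m(C)=\bigcup\{\mathfrak m(w)\mid w\text{ is a terminating trace of }C\}.$$

**Remark 2.** In [1], meanings are specified by the equations $\mathfrak m(C)=\bigcup_{C\xrightarrow{\mu}C'}\mathfrak m(\mu);\mathfrak m(C')$. Definition 1 takes their least solution, with $\mathbf 0$ read as the terminated program, whose meaning is the identity. Without this reading, every procedure would denote the empty relation in the least solution. Like [1], we do not require choreographies to be projectable.

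The **projection** of a trace on $\mathsf r$ keeps the labels that involve $\mathsf r$.

**Lemma 3.** *Every terminating trace of $C$ has the same projections as some terminating in-order trace of $C$.*

*Proof.* By induction on the trace, it suffices to show the following. If $C\xrightarrow{\mu}C'$ and $w$ is a terminating in-order trace of $C'$, then $\mu w$ has the projections of such a trace of $C$.

We use induction on the derivation of the transition. For a rule other than Delay, take $\mu w$ itself. For a Delay rule, $w$ begins with the delayed instruction or with a test of the delayed conditional. That label shares no process with $\mu$, so we can exchange the two and apply the induction hypothesis. ∎

## 3 Running ahead in two-party choreographies

A **two-party system with distinct guards** is a system over the processes $\mathsf p,\mathsf q$ in which no guard occurs twice in the same body. Fix one, and let $N$ be its number of names. Every definition and statement below has a symmetric version with $\mathsf p$ and $\mathsf q$ exchanged.

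### 3.1 Routes and the classification

A name $X$ is **joint** if $\mathsf{pn}(X)=\{\mathsf p,\mathsf q\}$. It is **live** if $\mathbf 0$ occurs in $C_X$ or in a body reachable from it by calls. A **marker** is a call label of a joint name. By Lemma 3, in a terminating trace of a name, the markers of $\mathsf p$ and those of $\mathsf q$ spell the same sequence of live names.

A **$\mathsf q$-context** $T$ is a term built from a hole $\Box$ by instructions and conditionals that involve only $\mathsf q$. The term $T[C]$ has $C$ in every hole. A **branch** of $T$ is the sequence $b$ of labels from its root to a hole, so that $T[C]\xrightarrow{b}C$. Two contexts are **similar** if they are equal, or if all branches of both have the same sequence of actions.

**Lemma 4.**

1. *Let $T$ be a $\mathsf q$-context. If $\mu$ involves only $\mathsf p$, the $\mu$-transitions of $T[C]$ are those to $T[C']$ with $C\xrightarrow{\mu}C'$. If $\mu$ involves $\mathsf q$ and $T\ne\Box$, a $\mu$-transition executes the outermost instruction or conditional of $T$.*
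2. *If $C$ contains no call label of $\mathsf p$ and has a transition labelled $Y{:}\mathsf p$, then $C=T[Y]$ for a $\mathsf q$-context $T$.*

*Proof.* Part 1 follows by induction on $T$, using uniqueness of successors. In part 2, the derivation can only consist of Delay rules ending in the rule for the name $Y$. ∎

**Definition 5.** Let $X,Y$ be joint names. A **$\mathsf p$-route** from $X$ to $Y$ is a trace $a$ such that:

- its labels involve only $\mathsf p$;
- it contains exactly one call label;
- $X\xrightarrow{a}T[Y]$ for a $\mathsf q$-context $T$, called the **context of the route**.

The graph $G_{\mathsf p}$ has the live joint names as vertices, and an edge from $X$ to $Y$ whenever there is such a route.

The context of a route from $X$ begins with $X{:}\mathsf q$. Below, cycles are simple and may be self-loops, whereas paths may repeat vertices.

**Definition 6.** The system is **flat** if both $G_{\mathsf p}$ and $G_{\mathsf q}$ satisfy these conditions:

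- **(F1)** No vertex lies on two different cycles.
- **(F2)** Any two routes along the same edge of a cycle have similar contexts.

The **depth** of a flat system is the greatest number of cycles met by a path in either graph.

There are finitely many routes, since every step after the first shrinks the term. Flatness and depth can therefore be computed from the system.

**Theorem 7.** *Let $\mathcal D$ be a two-party system with distinct guards. If $\mathcal D$ is flat of depth $k\ge0$, then validity in $\mathsf{OPDL}(\mathcal D)$ is $(k+1)$-EXPTIME-complete. Otherwise it is $\Pi^1_1$-complete.*

The theorem follows from Theorems 12, 14 and 18.

**Example 8.** For $\mathcal L_k$, the graph $G_{\mathsf p}$ is a chain of $k$ self-loops and $G_{\mathsf q}$ has no edges. Hence $\mathcal L_k$ is flat of depth $k$. The system $\mathcal Q$ violates (F2). If the two processes communicate on every path from the root of a body to a call, there are no routes and the depth is $0$.

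### 3.2 The shape of reachable choreographies

**Lemma 9.**

1. *The tests of a $\mathsf p$-route from $X$ to $Y$ lead from the root of $C_X$ to a subterm $S$, without crossing a conditional of $\mathsf q$. All conditionals of $S$ belong to $\mathsf q$, and all its leaves are $Y$. The branches of the route's context are the $\mathsf q$-projections of the paths of $C_X$ through $S$, preceded by $X{:}\mathsf q$. Two different contexts of $\mathsf p$-routes from $X$ share no guard.*
2. *Every path of $N$ edges in $G_{\mathsf p}$ has an edge whose source has no outgoing edge in $G_{\mathsf q}$.*

*Proof.* (1) After its first step, a route unfolds no call. It cannot perform a test below a pending conditional, because the guard would have to occur in both branches. Hence its tests always resolve the outermost conditional.

Let $S$ be the subterm selected by the last test, or $C_X$ if there is none. The term reached has the form $T[Y]$, which gives the stated properties of $S$ and shows that $S$ determines $T$. Two different such subterms are disjoint, since a subterm containing another would contain a conditional of $\mathsf p$. Their guards therefore differ.

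(2) Suppose that $X$ has both a $\mathsf p$-route and a $\mathsf q$-route. At most one of them can resolve the outermost conditional of $C_X$, so $S=C_X$ for the other. Thus all leaves of $C_X$ are the same name. A path of $N$ edges with only such sources contains a cycle from which $\mathbf 0$ is unreachable. This contradicts liveness. ∎

**Lemma 10.** *Suppose that $C$ is reached from a name by a trace containing $i$ markers of $\mathsf p$ and $j\le i$ markers of $\mathsf q$. If the former spell $Y_1\dots Y_i$, then the latter spell $Y_1\dots Y_j$. If $i=j$, then $C$ belongs to a fixed finite set. If $i>j$, then*

$$C=U[\,T_{j+1}[\cdots T_{i-1}[F]\cdots]\,],\tag{1}$$

*where:*

- *$U$ is a $\mathsf q$-context without markers;*
- *$T_l$ is the context of a $\mathsf p$-route from $Y_l$ to $Y_{l+1}$;*
- *$F$ is reached from $Y_i$ by labels involving only $\mathsf p$, exactly one of which is a marker.*

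*Both $U$ and $F$ range over fixed finite sets.*

*Proof.* Let $\mathcal B$ be the set of terms reachable without markers from a name or a body. A name that is not joint runs in order, through subterms of bodies. Hence every term in $\mathcal B$ is a name, or is obtained from a body by deleting parts and replacing leaves by subterms of bodies. So $\mathcal B$ is finite and its terms contain no call labels. Each $F$ has the form $Y_i{:}\mathsf q;C'$ with $C'\in\mathcal B$.

We use induction on the trace, proving the symmetric statement at the same time and showing that $C\in\mathcal B$ when $i=j$.

Let $i=j$. A step other than a marker stays in $\mathcal B$. A marker $Y{:}\mathsf p$ requires $C=U[Y]$ by Lemma 4(2), and produces $U[Y{:}\mathsf q;C_Y]$.

Let $i>j$. By Lemma 4(1), a label involving only $\mathsf p$ acts on $F$. If it is a marker $Y{:}\mathsf p$, then $F=T[Y]$. No call of a non-joint name was unfolded on the way to $F$, because by Lemma 4(2) all leaves would then descend from that name. So $T$ is the context of a route, and (1) is preserved.

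A label involving $\mathsf q$ shrinks $U$ if $U\ne\Box$. Otherwise it must be the marker $Y_{j+1}{:}\mathsf q$ with which $C$ begins. The rest of $T_{j+1}$ then becomes the new $U$, or, if $i=j+1$, we return to $\mathcal B$.

Finally, every $U$ is a subcontext of a route's context or of some $T$ with $T[Y]\in\mathcal B$. There are finitely many of these. ∎

In the situation of Lemma 10, we say that $\mathsf p$ **leads by** $i-j$.

## 4 Lower bounds

The pending contexts in (1) behave like a queue. A formula can inspect this queue by asserting that certain continuations do not terminate the choreography. Checking storage on a side branch is familiar from the simulation of zero tests by alternation [11].

### 4.1 Observing pending work

Each reduction uses a finite set $\Delta$ of **macros**. A macro $\delta$ has a nonempty trace $\mathrm{tr}(\delta)$ and a fresh atom $\mathit{is}_\delta$. Inside modalities, $\delta$ denotes the regular program $\mathrm{tr}(\delta);\mathit{is}_\delta?$, and $\Delta$ denotes the choice among all macros. We extend $\mathrm{tr}$ to words. For a name $X$ and a fresh atom $\mathit{ok}$, put

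$$\mathrm{Base}(X)=[X]\mathit{ok}\ \wedge\ [\Delta^*]\bigwedge_{\delta\in\Delta}\langle\delta\rangle\top .$$

**Lemma 11.** *Let a world $z$ be reached by $u\in\Delta^*$ from a world satisfying $\mathrm{Base}(X)$. Let $R$ be a regular expression over $\Delta$. If $\mathrm{tr}(uv)$ is a terminating trace of $X$ for some word $v$ of $R$, then $[R]\neg\mathit{ok}$ fails at $z$.*

*Proof.* The second conjunct provides a $v$-path from $z$. The first makes $\mathit{ok}$ true at its end. ∎

For the converse directions we use one tree model $\mathfrak T$. Its **nodes** are the words of $\Delta^*$. From $u$ to $u\delta$ there is a fresh path labelled by the actions of $\mathrm{tr}(\delta)$. The atom $\mathit{is}_\delta$ holds exactly at the nodes ending in $\delta$.

It remains to interpret the guards. In every macro we use, each process that occurs begins with a call label, and tests no guard twice without an intervening call label of its own. To each occurrence of a call label $Z{:}\mathsf r$, we **attach** a valuation of the guards of $\mathsf r$ that satisfies the tests of $\mathsf r$ up to its next call label in the macro. At a world of $\mathfrak T$, the guards of $\mathsf r$ take the valuation attached to the most recent call label of $\mathsf r$, and are false if there is none.

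The program $\delta$ then leads from a node $u$ exactly to $u\delta$. We make $\mathit{ok}$ true exactly at the $\mathfrak m(X)$-successors of the root, which thus satisfies $\mathrm{Base}(X)$.

### 4.2 Systems without a complete axiomatisation

**Theorem 12.** *Validity is $\Pi^1_1$-hard for $\mathcal W$ and for every two-party system with distinct guards that is not flat. This holds already for formulas $\psi\Rightarrow\langle X\rangle\neg\mathit{ok}$ in which $\psi$ contains no name.*

*Proof.* Consider nondeterministic finite automata whose transitions carry operations on a storage that is initially empty. The *recurrence problem* asks for an infinite run that visits a designated state infinitely often. It is $\Sigma^1_1$-hard for two counters with increments, decrements and zero tests [2]. It is therefore also $\Sigma^1_1$-hard for one queue over $\{0,1\}$, which simulates the counters by rotating an encoding of their values.

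We will give each operation $o$ a word $u_o\in\Delta^*$ and a formula $\chi_o$ without names. Whenever $u$ is the word of an executable sequence of operations, they will satisfy:

- **(S)** If $\chi_o$ holds at a world reached by $u$ from a world satisfying $\mathrm{Base}(X)$, then $o$ is executable next.
- **(C)** If $o$ is executable next, then $\chi_o$ holds at the node $u$ of $\mathfrak T$.

Given these, translate $o$ into the program $\mathit{en}_o?;u_o$ with a fresh atom $\mathit{en}_o$. Let the regular program $\rho_0$ describe the automaton's paths from the initial state to the designated state. Let $\rho$ describe its nonempty paths from the designated state to itself. Consider

$$\mathrm{Base}(X)\wedge[\Delta^*]\bigwedge_o(\mathit{en}_o\Rightarrow\chi_o)\wedge\langle\rho_0\rangle\mathit{go}\wedge[\Delta^*](\mathit{go}\Rightarrow\langle\rho\rangle\mathit{go}).\tag{2}$$

A model of (2) yields a recurrent path of the automaton, which is executable by (S). Conversely, take a recurrent run. In $\mathfrak T$, make $\mathit{en}_o$ true where $\chi_o$ is true, and make $\mathit{go}$ true at the nodes corresponding to the run's visits to the designated state. By (C), the root satisfies (2). The negation of (2) is equivalent to a formula of the required form, so it remains to implement the operations.

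*Two counters in $\mathcal W$.* Take the macros $a=X{:}\mathsf p;\mathsf p.g?$ and $b_i=X{:}\mathsf q_i;\mathsf q_i.x{:=}e$ for $i=1,2$, and a terminating in-order trace $f$ of $X$. Counter $i$ is the number of occurrences of $a$ minus that of $b_i$. The choreography can always execute $a$, can execute $b_i$ when counter $i$ is positive, and terminates by $f$ when both counters are zero. The operations on counter 1 are as follows, and those on counter 2 are symmetric.

| $o$ | $u_o$ | $\chi_o$ |
|---|---|---|
| increment | $a\,b_2$ | $\top$ |
| decrement | $b_1$ | $[b_2^*;f]\neg\mathit{ok}$ |
| zero test | empty | $[b_1;b_1^*;b_2^*;f]\neg\mathit{ok}$ |

Lemma 11 gives (S). By Lemma 3, a terminating trace of $X$ contains equally many call labels of each process. This gives (C).

*A queue in a system that is not flat.* Assume that flatness fails in $G_{\mathsf p}$. We choose a name $X$ and two sequences of routes, each going once around a cycle from $X$ to $X$. Their traces $a_0,a_1$ satisfy $X\xrightarrow{a_\sigma}T_\sigma[X]$ for $\mathsf q$-contexts $T_\sigma$. We also choose a branch $b_\sigma$ of each $T_\sigma$.

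- If (F1) fails, use two different cycles through $X$, and arbitrary branches.
- If (F2) fails, begin with two routes from $X$ along the same edge of a cycle whose contexts are not similar, and complete the cycle in the same way for both. These two contexts have branches $\beta_0,\beta_1$ with different sequences of actions. Let $b_\sigma$ begin with $\beta_\sigma$. By Lemma 9(1), one valuation $\nu$ satisfies the tests of both $\beta_0$ and $\beta_1$. Attach $\nu$ to $X{:}\mathsf q$ in both $b_0$ and $b_1$.

The macros are $a_0,a_1,b_0,b_1$ and a terminating in-order trace $f$ of $X$. Enqueuing $\sigma$ has word $a_\sigma$ and formula $\top$. Dequeuing $\sigma$ has word $b_\sigma$ and formula

$$[f]\neg\mathit{ok}\ \wedge\ [b_{1-\sigma};(b_0\oplus b_1)^*;f]\neg\mathit{ok}.$$

When the queue holds $\sigma_1\dots\sigma_n$, the choreography is $T_{\sigma_1}[\cdots T_{\sigma_n}[X]\cdots]$ by Lemma 4(1). So Lemma 11 gives (S).

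For (C), it suffices to prove this claim: if $\mathit{ok}$ holds at a node $vf$ with $v\in\{a_0,a_1,b_0,b_1\}^*$, then the $a$'s and the $b$'s of $v$ have the same sequence of indices.

Take a terminating run of $X$ along the path to $vf$. The markers of the two processes spell the same word. Remove the common suffix contributed by $f$, and cut the rest before each $X$. This shows that there are equally many $a$'s and $b$'s, and proves the claim in the first case.

In the second case, let the $l$-th $a$ be $a_\sigma$. Consider the $l$-th execution of $C_X$ in the in-order trace given by Lemma 3. In the actual run, its $\mathsf p$-tests were evaluated under the valuation attached to $X{:}\mathsf p$ in $a_\sigma$, and its $\mathsf q$-tests under $\nu$. By Lemma 9(1), its $\mathsf q$-projection is therefore $\beta_\sigma$. As $\beta_0$ and $\beta_1$ have different sequences of actions, the $l$-th $b$ is $b_\sigma$. ∎

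**Corollary 13.** *For the systems of Theorem 12, no proof system with a recursively enumerable set of theorems is sound and complete. This remains true if models may use any solution of the equations in Remark 2, with $\mathbf 0$ denoting the identity.*

*Proof.* A $\Pi^1_1$-hard set is not recursively enumerable. The only name in (2) occurs in the conjunct $[X]\mathit{ok}$, which stays true when $\mathfrak m(X)$ shrinks. Hence (2) is satisfiable with some solution exactly when it is satisfiable with the least one. ∎

In particular, the corollary applies to the Hilbert system of [1, Section 4].

### 4.3 One exponential for each loop

Non-elementary lower bounds are known for games with several stacks [4, 14]. They do not apply directly here: the rounds of a loop in a flat system leave similar contexts, so their sequence records only a number. Our construction has three ingredients.

- While $\mathsf q$ works off one loop, $\mathsf p$ runs through the next. We use the decreasing number as time and the increasing number as a position on a circular tape.
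- A binary counter on a tape of length $P$ has period $2^P$. This period is the tape length for the preceding loop, in the manner of Stockmeyer's yardsticks [17].
- In the first loop, boxes asserted at different worlds attach a bit to each pending round. Transporting information between matching positions in this way is a standard device of non-regular PDL [10, 12].

**Theorem 14.** *For every flat two-party system with distinct guards and depth $k$, validity is $(k+1)$-EXPTIME-hard under polynomial-time reductions.*

*Proof.* For $k=0$ this is the lower bound for PDL [8]. Let $k\ge1$, and let $\exp_k$ denote $k$-fold exponentiation.

By [7], $(k+1)$-EXPTIME is alternating $k$-fold exponential space. It thus suffices to reduce the following problem to satisfiability. We are given $n\ge2$ in unary and an alternating machine $M$ with binary choices. Started on a blank tape, $M$ halts on every branch and uses at most $\exp_k(n)$ cells. The question is whether $M$ accepts.

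*Step 1: states and moves.* Assume that a path of $G_{\mathsf p}$ meets $k$ cycles, and choose names $X_1,\dots,X_k$ on them, in order. Concatenating routes gives

$$X_j\xrightarrow{a_j}T_j[X_j]\quad(j\le k),\qquad X_j\xrightarrow{c_j}V_j[X_{j+1}]\quad(j<k),$$

where $a_j$ goes once around the $j$-th cycle. Choose branches $b_j$ of $T_j$ and $d_j$ of $V_j$, and a terminating in-order trace $f_j$ of $X_j$. Put $a_{k+1}=c_k=a_kb_k$.

A **state** of level $0$ is a word $x\in\{0,1\}^*$. A state of level $j\in\{1,\dots,k\}$ is a pair $(x,y)$ with $y\in\mathbb N$, where $x$ is a word if $j=1$ and a natural number otherwise. We write $|x|$ for the length or value of $x$. If $|x|>0$, then $x^-$ results from deleting the last bit or subtracting one. The **moves** are as follows.

| Move | From | To | Trace |
|---|---|---|---|
| $\mathsf{push}_\sigma$ | $x$ at level $0$ | $x\sigma$ at level $0$ | $a_1$ |
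| $\mathsf{start}$ | $x$ at level $0$ | $(x,0)$ at level $1$ | $c_1$ |
| $\mathsf{inc}_j$ | $(x,y)$ at level $j$ | $(x,y+1)$ at level $j$ | $a_{j+1}$ |
| $\mathsf{dec}_j$ | $(x,y)$ at level $j$, with $\lvert x\rvert>0$ | $(x^-,y)$ at level $j$ | $b_j$ |
| $\mathsf{next}_j$ | $(x,y)$ at level $j<k$, with $\lvert x\rvert=0$ | $(y,0)$ at level $j+1$ | $d_jc_{j+1}$ |

The macros are the moves, the $d_j$ and the $f_j$. A sequence of moves is **legal** if it can be performed from the empty word at level $0$. By Lemma 4(1), the trace of a legal sequence takes $X_1$ to

$$T_1^{|x|}[X_1]\ \text{ at level }0,\qquad T_j^{|x|}[V_j[T_{j+1}^{y}[X_{j+1}]]]\ \text{ at level }1\le j<k,\qquad T_k^{|x|}[X_k]\ \text{ at level }k,\tag{3}$$

where exponents denote nesting.

*Step 2: observations.* Take fresh atoms $\mathit{ok}_0,\mathit{ok}_1$, and $n$ further atoms representing a number modulo $2^n$. Let $\Psi$ be the conjunction of:

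- $\mathrm{Base}(X_1)$;
- $[\Delta^*;\mathsf{push}_\sigma][X_1]\mathit{ok}_\sigma$, for $\sigma=0,1$;
- the usual polynomial-size formula saying that the number is initially $0$, is incremented by $\mathsf{inc}_k$, and is preserved by all other macros.

To satisfy $\Psi$ in $\mathfrak T$, interpret the number as prescribed. Make $\mathit{ok}_\sigma$ true exactly at the $\mathfrak m(X_1)$-successors of nodes ending in $\mathsf{push}_\sigma$.

Put $R_j=d_j;\mathsf{dec}_{j+1}^*;f_{j+1}$ for $j<k$, and $R_k=f_k$. We use the following observations of a state $(x,y)$.

| Level | Observation | Formula |
|---|---|---|
| $j$ | $\lvert x\rvert>0$ | $[R_j]\neg\mathit{ok}$ |
| $j$ | $\lvert x\rvert=0$ | $[\mathsf{dec}_j;\mathsf{dec}_j^*;R_j]\neg\mathit{ok}$ |
| $1$ | $x$ ends in $\sigma$ | $[R_1]\neg\mathit{ok}\wedge[R_1]\neg\mathit{ok}_{1-\sigma}$ |
| $k$ | $y\equiv-1\pmod{2^n}$, or its negation | the conjunction of the $n$ atoms, or its negation |

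We claim that, after a legal sequence, each formula implies its observation in every model of $\Psi$, and is equivalent to it in $\mathfrak T$. The last row is immediate.

For the first two rows, the implication follows from (3) and Lemma 11. For the third, the first conjunct gives $|x|>0$. Suppose that $x$ ends in $1-\sigma$. Then the $|x|$-th push was $\mathsf{push}_{1-\sigma}$. The moves made after that push form a legal sequence leading to $(\varepsilon,y)$. Lemma 11, applied from the world after that push and with the atom $\mathit{ok}_{1-\sigma}$, refutes the second conjunct.

For the converse in $\mathfrak T$, call the number of labels $X_j{:}\mathsf p$ minus the number of labels $X_j{:}\mathsf q$ the *balance* of a path. A terminating run of a name has balance zero. The trace $a_j$ contributes $1$, and $b_j$ contributes $-1$. The other cycles avoid $X_j$, by (F1). Each $f_i$ contributes zero, and so does each pair $c_i,d_i$ with $i<k$.

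Thus a legal sequence reaching $(x,y)$ at level $j$, followed by $\mathsf{dec}_j^m$ and a word of $R_j$, has balance $|x|-m$. This settles the first two rows. For $j=1$ and $m=0$, the part of this path after the $i$-th push has balance $|x|-i$. Only the $|x|$-th push can therefore make $\mathit{ok}_0$ or $\mathit{ok}_1$ true at its end. This settles the third row.

*Step 3: a recursive program on states.* Let $P_k=2^n$ and $P_j=2^{P_{j+1}}$ for $j<k$, so that $P_1=\exp_k(n)$. Define Boolean functions on the states of level $j$ as follows. The last three are needed only for $j\ge2$.

$$
\begin{aligned}
\mathrm{End}_k(x,y)&=\big(y\equiv-1 \bmod 2^n\big)\\
\mathrm{End}_j(x,y)&=\text{if }|x|=0\text{ then }\mathrm{Ones}_{j+1}(y,0)\text{ else }\mathrm{End}_j(x^-,y)\qquad(j<k)\\
\mathrm{Bit}_j(x,y)&=\text{if }|x|=0\text{ then false else }\mathrm{Bit}_j(x^-,y)\text{ xor }\mathrm{Carry}_j(x^-,y)\\
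\mathrm{Carry}_j(x,y)&=\text{if }\mathrm{End}_j(x,y)\text{ then true else }\mathrm{Ones}_j(x,y+1)\\
\mathrm{Ones}_j(x,y)&=\mathrm{Bit}_j(x,y)\text{ and }\mathrm{Carry}_j(x,y)
\end{aligned}
$$

We show by descending induction on $j$ that $\mathrm{End}_j(x,y)$ terminates and tests whether $y\equiv-1\pmod{P_j}$. Assume this for some $j\ge2$, and put $i=P_j-1-(y\bmod P_j)$. Induction on $x$, and then on $i$, shows that the other three functions terminate with these values:

- $\mathrm{Bit}_j(x,y)$ is bit $i$ of $x$;
- $\mathrm{Carry}_j(x,y)$ says that bits $0,\dots,i-1$ of $x$ are all $1$;
- $\mathrm{Ones}_j(x,y)$ says that bits $0,\dots,i$ of $x$ are all $1$.

So $\mathrm{Ones}_j(x,0)$ tests whether $x\equiv-1\pmod{2^{P_j}}$, which gives the claim for $j-1$.

Now run $M$ on a circular tape of $P_1$ cells, with its head initially at position $-1$. A cell holds a tape symbol, together with the machine state if the head is there. Let $\lambda_\sigma$ compute the next content of a cell under choice $\sigma$, from its left neighbour, itself and its right neighbour. Halting configurations stay unchanged. At level $1$, define

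$$
\begin{aligned}
\mathrm{Cell}(\varepsilon,y)&=\text{if }\mathrm{End}_1(\varepsilon,y)\text{ then (blank, initial state) else blank}\\
\mathrm{Cell}(x\sigma,y)&=\lambda_\sigma\big(\mathrm{Cell}(x,y),\mathrm{Cell}(x,y+1),\mathrm{Cell}(x,y+2)\big)\\
\mathrm{Head}(x,y)&=\text{the machine state in }\mathrm{Cell}(x,y)\text{ if there is one, else }\mathrm{Head}(x,y+1).
\end{aligned}
$$

By induction on $x$, the value $\mathrm{Cell}(x,y)$ is the content of position $y+|x|$ modulo $P_1$ after the choices $x$. Hence $\mathrm{Head}$ terminates.

At level $0$, the function $\mathrm{Acc}(x)$ first evaluates $\mathrm{Head}(x,0)$. For a halting state it returns the verdict. For an existential or universal state it returns the disjunction or conjunction of $\mathrm{Acc}(x0)$ and $\mathrm{Acc}(x1)$, respectively. It terminates because $M$ halts on every branch, and $\mathrm{Acc}(\varepsilon)$ is true exactly when $M$ accepts.

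*Step 4: the formula.* The definition of each function is a decision tree of bounded depth and polynomial size. Each question in it either makes an observation or asks for a function value at a state reached by at most three moves.

Introduce an atom $\mathit{val}_{G,c}$ for each function $G$ and value $c$. Translate the answer to an observation by its formula from Step 2. Translate the answer "$G$ has value $c$ after the moves $v$" by $\langle v\rangle\mathit{val}_{G,c}$. Let $\theta_{G,c}$ be the disjunction, over all branches of the tree of $G$ with result $c$, of the conjunction of the translated answers. Put

$$\Phi=\Psi\wedge\mathit{val}_{\mathrm{Acc},\mathrm{true}}\wedge[\Delta^*]\bigwedge_{G,c}(\mathit{val}_{G,c}\Rightarrow\theta_{G,c}).$$

This formula is computable in polynomial time. If $M$ accepts, make $\mathit{val}_{G,c}$ true at exactly those legal nodes of $\mathfrak T$ whose state $z$ has the level of $G$ and satisfies $G(z)=c$. By Step 2, the root satisfies $\Phi$.

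Conversely, take a model of $\Phi$. Suppose that a legal sequence leads to a state $z$ of the level of $G$, and to a world satisfying $\mathit{val}_{G,c}$. We show that $G(z)=c$ by induction on the length of the evaluation of $G(z)$.

Some branch with result $c$ has all its translated answers true. Follow it from the root. If its answers so far are correct, its next question is one that the actual evaluation asks. The next answer is then correct too: by Step 2 for an observation, and by the induction hypothesis for a recursive call, whose moves are legal. So the branch is the actual one. In particular, $\mathrm{Acc}(\varepsilon)$ is true.

Since $(k+1)$-EXPTIME is closed under complement, the bound transfers to validity. ∎

## 5 Matching upper bounds

An **ordered $k$-stack system** has a finite control and $k$ stacks. It may push on any stack, but may pop only from the first nonempty one. We use the following theorem of Meyer and van der Wall [14]: *for fixed $k\ge1$, parity games on the configuration graphs of ordered $k$-stack systems can be solved in $k$-fold exponential time.*

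We reduce satisfiability to such a game of exponential size. The difficulty is that a formula can start unboundedly many overlapping executions, and all of them must share the $k$ stacks.

### 5.1 A satisfiability game

Let $\varphi$ be in negation normal form. We consider only the atoms and actions of $\varphi$ and $\mathcal D$. A **type** is a valuation of the atoms together with a set $t$ of subformulas of $\varphi$, such that:

- the literals in $t$ are true under the valuation, and $\bot\notin t$;
- $t$ contains both conjuncts of each of its conjunctions and a disjunct of each of its disjunctions.

A **history** $t_0I_1t_1\dots I_nt_n$ alternates types and actions. We regard it as a model on $\{0,\dots,n\}$. It is **consistent** if $[\alpha]\psi\in t_i$ and $(i,j)\in\mathfrak m(\alpha)$ imply $\psi\in t_j$.

Builder first chooses a type $t_0$ containing $\varphi$. In each round, Spoiler either passes or issues a **demand**, which is a diamond formula of the last type and replaces the previous demand. Builder then appends an action and a type, or stops. She may stop at position $n$ only if no demand was issued, or if the current demand $\langle\alpha\rangle\psi$, issued at position $i$, satisfies $(i,n)\in\mathfrak m(\alpha)$ and $\psi\in t_n$.

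Builder loses as soon as the history is inconsistent. Otherwise she wins if she stops, or if Spoiler issues infinitely many demands.

**Lemma 15.** *For any system, $\varphi$ is satisfiable if and only if Builder has a winning strategy. In that case $\varphi$ has a countable model.*

*Proof.* Given a model, Builder plays the types of its worlds. She follows a witness path for the current demand and stops at its end. The history maps to the model preserving actions and valuations, so it is consistent.

Given a winning strategy, take the countable tree of plays that follow it and end at a turn of Spoiler. Label this tree by the types and actions played. By induction on subformulas, every formula in a node's type holds there. For boxes this follows from consistency, since tests are propositional. For a diamond, let Spoiler demand it and then always pass. Builder must eventually stop, which provides a witness. ∎

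### 5.2 Storing all executions on $k$ stacks

Fix a flat two-party system with distinct guards and depth $k$. For each modal subformula $\theta$, take a nondeterministic automaton with $O(|\varphi|)$ states for its program, reading actions, tests and names.

An **obligation** is a triple $(\theta,s,C)$. It means that the automaton for $\theta$ will be in state $s$ once $C$ terminates. Along a play, we maintain a set of obligations as follows.

- For each box $\theta$ in a new type, and for a new demand $\theta$, add $(\theta,s_0,\mathbf 0)$ with $s_0$ initial. A new demand first erases the obligations of the old one.
- At each position, close the set under the true tests of $C$. If $C=\mathbf 0$, also close it under the true tests of the automaton, and add $(\theta,s',X)$ for each automaton transition from $s$ to $s'$ labelled $X$.
- On an action, replace each obligation by its successors. These are taken in $C$ if $C\ne\mathbf 0$, and in the automaton otherwise.

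The obligations $(\theta,s,\mathbf 0)$ with $s$ final, together with the last type, determine whether consistency is violated and whether Builder may stop.

Two simplifications do not affect these obligations. First, we discard an obligation when its choreography performs a marker of a name that is not live, since it can then never terminate.

Second, in (1) we may replace $T_l$ by a similar context $T'$ of a route along the same edge. This preserves the shape (1), so Lemma 10 continues to apply. It also preserves $\mathfrak m(C)$. Indeed, by Lemma 4(1), we can keep the actions of a terminating run and drop the tests of $T_l$. We then resolve each conditional of $T'$ as soon as it becomes outermost, in the way the current world allows. The converse is symmetric.

Call an obligation **far** if one process leads by more than $N$, and **near** otherwise. By Lemma 10, there are $O(|\varphi|)$ possible near obligations.

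**Lemma 16.** *At any position, all far obligations have the same leader.*

*Proof.* Suppose that one is led by $\mathsf p$ and another by $\mathsf q$. By symmetry, assume that the $(N+1)$-th last marker of $\mathsf p$ in the history comes after the $(N+1)$-th last marker of $\mathsf q$. Let the last $N+1$ markers of $\mathsf p$ spell $Z_0\dots Z_N$. By Lemma 10 for the first obligation, this is a path in $G_{\mathsf p}$.

The run of the second obligation contains the last $N+1$ markers of $\mathsf q$, and hence all these markers of $\mathsf p$. Fix $l<N$. From $Z_l{:}\mathsf p$ onwards, the history contains at least two markers of $\mathsf p$ and at most $N$ of $\mathsf q$. Just before $Z_l{:}\mathsf p$, the process $\mathsf q$ therefore led this run by at least $(N+1)+2-N=3$. By Lemma 10, $Z_l$ has an outgoing edge in $G_{\mathsf q}$. As this holds for every $l<N$, it contradicts Lemma 9(2). ∎

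**Lemma 17.** *The obligations can be maintained by a deterministic ordered $k$-stack system of size $2^{|\varphi|^{O(1)}}$, constructible in exponential time. It keeps the near obligations in its control and completes each update in finitely many steps.*

*Proof.* *Representation.* Say that the far obligations are led by $\mathsf p$. Write the choreography of one of them as

$$U[\,T_{j+1}[\cdots T_{i-N}[F']\cdots]\,],$$

where $F'$ consists of the last $N-1$ contexts of (1) and $F$. Call $Y_{j+1}\dots Y_{i-N}$ its **backlog**.

An edge on no cycle occurs at most once in a path. By (F2), an edge on a cycle has only one context up to similarity. Hence we can specify $T_{j+1},\dots,T_{i-N}$ by a table $\tau$ that assigns one route context to each edge of $G_{\mathsf p}$. Call $(\theta,s,U,\tau,F')$ an **item**. There are $O(|\varphi|)$ items.

Every backlog is a suffix of one and the same word: the names in the markers of $\mathsf p$ in the history, without the last $N$. We therefore store a single path $H$ of $G_{\mathsf p}$ of which all backlogs are suffixes. Each position of $H$, called a **slot**, holds its name and the items of the obligations whose backlog starts there. The control also records the leader and the last $N$ markers of each process.

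Split $H$ into **segments**, one for each strongly connected component that it meets. By (F1), a segment is a single slot or follows a cycle.

*Updates.* Near obligations are updated in the control. For far obligations there are three cases.

1. *A test, an action other than a marker, or the erasure of a demand.* This changes items independently of their backlogs. We apply one relation on items to all slots.

2. *A marker of $\mathsf p$.* Let $Z$ be the name in the $N$-th last marker of $\mathsf p$ before this step. In each surviving item, $F'$ performs the marker, and its outermost route context is then moved into $\tau$. Every surviving backlog is extended by $Z$. Near obligations that become far have backlog $Z$.

   So we update all slots by one relation, and append a slot named $Z$ that holds the new far obligations. If $HZ$ is not a path, no old far obligation survives, and we empty $H$ first. If $Z$ is undefined or is not a vertex, no far obligation results, and we just empty $H$.

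3. *A marker $Z{:}\mathsf q$.* Only items with $U=\Box$ in slots named $Z$ survive. Such an item moves to the next slot, named $Z'$ say. Its new $U$ is $\tau(Z,Z')$ without the initial marker. An item in the last slot of $H$ becomes near instead, with $Z'$ given by the $N$-th last marker of $\mathsf p$.

   If the component of $Z$ has no segment, we empty $H$. Otherwise we proceed as follows.
   - Delete all earlier segments, and erase the items in all later ones.
   - Remove the *last* slot of the segment of $Z$. Put its updated items in the first slot of the next segment, or among the near obligations if there is none.
   - In every remaining slot of the segment, update the items and then replace the name by its successor on the cycle.

   Since the segment is periodic, the result is the same as moving every surviving item one slot forward and deleting the *first* slot of the segment.

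   This marker may also turn a near obligation into a far one led by $\mathsf q$. By Lemma 16, no far obligation led by $\mathsf p$ then remains. We empty $H$, change the leader, and create the new slot as in case 2.

*Stacks.* Keep the first slot of each segment in the control. The **height** of a cycle is the greatest number of cycles met by a path ending on it. Store the other slots of a segment, last slot on top, on the stack numbered by the height of its cycle. Heights lie in $\{1,\dots,k\}$ and increase strictly along $H$. Deleting segments from left to right, and then removing the last slot of the first remaining segment, thus pops only from the first nonempty stack. By marking bottom symbols, the control knows which stacks are empty.

It remains to update all slots of a stack at once. We do this lazily, as with the summaries used to determinise visibly pushdown automata [3]. Each such update has the form

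$$(Z,S)\mapsto(\kappa(Z),R_Z(S)),$$

where $S$ is a set of items, $\kappa$ is a function on names, and each $R_Z$ is a relation on items. These maps are closed under composition, and there are $2^{O(|\varphi|^2)}$ of them.

For each stack, the control holds a pending map $\pi$, with which each new update is composed. To push a slot $c$, push $(c,\pi)$ and reset $\pi$ to the identity. On popping $(c,\pi_0)$, return the slot $\pi(c)$ and replace $\pi$ by $\pi\circ\pi_0$. Both the control and the stack alphabet have the stated size. ∎

**Theorem 18.** *Validity in $\mathsf{OPDL}(\mathcal D)$ is in $\Pi^1_1$ for every system $\mathcal D$. For a flat two-party system with distinct guards and depth $k$, it is in $(k+1)$-EXPTIME.*

*Proof.* By Lemma 15, $\varphi$ is satisfiable exactly when there is a model on a subset of $\mathbb N$, with a correct labelling by subformulas in which $\varphi$ occurs. Correctness is an arithmetical condition, so satisfiability is in $\Sigma^1_1$.

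In the flat case, Lemma 17 turns the game of Lemma 15 into a Büchi game on an ordered $k$-stack system of exponential size. Finite plays end in winning or losing sinks. For $k\ge1$, the theorem of [14] solves this game in $(k+1)$-fold exponential time. For $k=0$ the game is finite, and can be solved in time polynomial in its size. ∎

## 6 Conclusion

For two-party systems with distinct guards, the complexity of OPDL is determined by the work that one process can leave pending for the other. Flat systems realise each of the classes EXPTIME, 2-EXPTIME, 3-EXPTIME and so on, and all other systems give $\Pi^1_1$-complete logics. Within this class, the valid formulas are recursively enumerable exactly when the system is flat. This marks how far an effective completeness theorem can extend.

Several questions remain. We have not classified systems with three or more processes, although $\mathcal W$ shows that one loop can already give undecidability there. Repeated guards allow a test to overtake a conditional within a body, so Lemma 9 no longer applies. Our upper bound also does not cover arbitrary run-time terms inside modalities. Finally, it would be useful to have a natural complete calculus for flat systems.
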